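\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}

\title{A Degree Dichotomy for Likelihood Ideals of Hierarchical Models}
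\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The likelihood correspondence of a statistical model is the variety of pairs consisting of a data vector and a critical point of its likelihood function. We prove a dichotomy for the ideal of this variety among hierarchical log-linear models. For the graphical model of a graph with no induced path or cycle on four vertices, quadrics generate the ideal for all numbers of levels. For every other hierarchical model, giving $n$ levels to suitable variables and three levels to the rest forces a minimal generator of degree $2^{2^{\Omega(n)}}$. The same lower bound holds for the Markov chain on $2\times n\times n\times 2$ tables, although that model is cut out by quadrics and has a closed-form estimator. For large $n$, these likelihood ideals are not Cohen--Macaulay and violate the Eisenbud--Goto inequality.
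\end{abstract}

\maketitle

\section{Introduction}

Suppose that several discrete random variables are observed repeatedly and that the counts are stored in a contingency table $u$. To fit a model $\M$ to these counts, one maximizes the likelihood $\prod_x p_x^{u_x}$ over the distributions $p$ in $\M$. Algebraic statistics treats all tables $u$ at once. The pairs $(p,u)$ for which $p$ is a complex critical point sweep out an irreducible variety $\LL_\M$, the \emph{likelihood correspondence} \cite{HKS,Huh,HS}. Its prime ideal is the \emph{likelihood ideal} of $\M$.

Generators of this ideal are known in few cases. Barnhill, Cobb and Faust \cite{BCF} express it as a saturation for every toric model, and give a quadratic Gr\"obner basis for complete and joint independence models. They also compute that quadrics suffice for the binary Markov chain on three variables, and they point to the difficulty of extending their explicit description to other log-linear models. For parametrized models, Kahle, K\"uhne, M\"uhlherr, Sturmfels and Wiesmann \cite{KKMSW} identify the likelihood ideal with a Rees ideal, and Kahle, Schenck, Sturmfels and Wiesmann \cite{KSSW} find determinantal generators under a normal crossing hypothesis. The natural next class is that of decomposable graphical models. Among graphical models these are exactly the ones with quadratic toric ideals, and exactly the ones with rational maximum likelihood estimators \cite{GMS}. One might therefore expect their likelihood ideals to have generators of small degree.

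We show that this expectation fails, and we determine for which hierarchical models it fails (Theorem \ref{thm:main}). For the graphical models of graphs with no induced path or cycle on four vertices, the likelihood ideal is always generated by quadrics. For every other hierarchical model, the degrees of its generators grow \emph{doubly exponentially} in the number of levels, along a suitable sequence of table formats. No intermediate behavior occurs. The first assertion is elementary, and the work lies in the second. It covers the Markov chain on $2\times n\times n\times2$ tables and the model of no three-way interaction on $n\times n\times 3$ tables. Thus the size of the answer, and not a weakness of the method, prevents the efficient constructions of \cite{BCF} from extending to these models.

The source of the large degrees is the semigroup of Mayr and Meyer \cite{MM}, which Bayer and Stillman \cite{BS} used to produce syzygies of doubly exponential degree. We turn it into an incidence theorem about points and lines, using von Staudt's constructions as in Mn\"ev's universality theorem \cite{Mnev}. The main task is to find this incidence theorem inside a fixed model, where the only freedom is the number of levels. The closest statistical precedent is the theorem of De Loera and Onn \cite{DO} that Markov bases of three-way tables are arbitrarily complicated. That theorem concerns toric ideals, whose degrees are at most singly exponential in the number of cells for a fixed hierarchical model \cite[Chapter 4]{Stu}. Prime ideals with generators of very large degree were first built from Mayr--Meyer ideals by McCullough and Peeva \cite{MP}; see \cite{McC} for stronger examples. Our results show that such primes also occur among the likelihood ideals of standard statistical models.

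\subsection*{Outline}
We fix notation and recall the theorem of Mayr and Meyer in \S\ref{sec:background}. The dichotomy is stated and proved in \S\ref{sec:main}. Upper bounds, consequences and examples follow in \S\ref{sec:applications}.

\section{Background and Notation}\label{sec:background}

\subsection{Hierarchical Models}
Let $\Delta$ be a simplicial complex with vertex set $V$. Each vertex $v$ is a random variable with $d_v\ge2$ \emph{levels}. For $S\subseteq V$ put $\X_S=\prod_{v\in S}[d_v]$. A \emph{cell} is an element of $\X_V$, a \emph{table} is a function $\X_V\to\C$, and $D=|\X_V|$. A subscript $+$ indicates summation over that index. The \emph{hierarchical model} $\M\subseteq\PP^{D-1}$ is the closure of the set of tables
\[
p_x=\prod_{C\text{ a facet of }\Delta}\theta^C_{x_C},
\]
and $\widehat\M$ is its affine cone. Any product of functions, each depending only on the variables in one face, lies in $\widehat\M$. We write $A$ for the linear map that sends a table to its marginals on the facets.

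The model is \emph{graphical} if $\Delta$ is the clique complex of a graph, and \emph{decomposable} if this graph is moreover chordal. We call $\Delta$ \emph{trivially perfect} if it is the clique complex of a graph with no induced path or cycle on four vertices. A connected graph of this kind has a vertex adjacent to all the others \cite{Wolk}.

\subsection{The Likelihood Ideal}
Let $p\in\M$ have nonzero coordinates and nonzero sum. Then $p$ is a critical point for the data $u$ exactly when $Au$ is a multiple of $Ap$; see \cite[\S3]{HS} or \cite[Theorem 3.1]{BCF}. Hence the likelihood ideal $I\subset\C[p,u]$ is the vanishing ideal of the irreducible variety
\begin{equation}\label{eq:L}
\widehat\LL=\overline{\{(p,\lambda p+k)\;:\;p\in\widehat\M,\ \lambda\in\C,\ k\in\ker A\}},
\end{equation}
which has dimension $D+1$. The same description holds for any toric model with defining matrix $A$. The ideal $I$ is bihomogeneous, and the \emph{bidegree} of a form lists its degree in $p$ first. If $\ell_1,\ell_2,\dots$ are marginals, that is, linear forms in the row span of $A$, then \eqref{eq:L} gives
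\begin{equation}\label{eq:syz}
\sum_i h_i(p)\ell_i(p)=0\text{ on }\widehat\M\quad\Longrightarrow\quad\sum_i h_i(p)\ell_i(u)\in I.
\end{equation}

\begin{example}
For the Markov chain $X_1-X_2-X_3-X_4$, the vector $(p_{1j++})_j$ lies in the column span of the matrix $(p_{1jl1})_{j,l}$ at a general point of $\M$. So when $d_2=3$ and $d_3=2$, the likelihood ideal contains the cubic
\[
\det\begin{pmatrix}p_{1111}&p_{1121}&u_{11++}\\ p_{1211}&p_{1221}&u_{12++}\\ p_{1311}&p_{1321}&u_{13++}\end{pmatrix}.
\]
In \S\ref{sec:chain} we combine such rank conditions with patterns of zeros.
\end{example}

\subsection{The Mayr--Meyer Semigroup}
Let $\mathcal P$ be a set of unordered pairs of monomials. A \emph{move} replaces a monomial $\mu\eta$ by $\nu\eta$, where $\{\mu,\nu\}\in\mathcal P$. Two monomials are \emph{congruent} if a sequence of moves connects them.

\begin{theorem}[{\cite[Lemmas 6 and 8]{MM}}]\label{thm:MM}
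For every $r\ge1$ there is a set $\mathcal P$ of $O(r)$ pairs of nonconstant monomials of degree at most $5$, in $O(r)$ variables $\xi=(\xi_1,\xi_2,\dots)$, with the following property. The monomials that are congruent to $\sigma=\xi_1\xi_3$ and divisible by $\xi_1$ or $\xi_2$ are exactly $\sigma$ and $\xi_2\xi_3\xi_4^{2^{2^r}}$.
\end{theorem}

The variables $\xi_1,\dots,\xi_4$ are the letters $S,F,C_1,B_1$ of level $r$ in \cite{MM}. Below, every local ring $(\OO,\fm)$ is a $\C$-algebra with residue field $\C$, and \emph{residue} means reduction modulo $\fm$.

\section{Degrees of the Likelihood Ideal}\label{sec:main}

We can now state the main results. The second sharpens the first for decomposable models.

\begin{theorem}\label{thm:main}
Let $\Delta$ be a simplicial complex.
\begin{enumerate}
\item If $\Delta$ is trivially perfect, then its likelihood ideal is generated by quadrics for all numbers of levels.
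\item Otherwise there are a face $T$ and a constant $\kappa>0$ such that the following holds for all large $n$. If $d_v=n$ for $v\in T$ and $d_v=3$ for $v\notin T$, then every bihomogeneous generating set of the likelihood ideal contains a form of bidegree $(\delta,1)$ with $\delta\ge2^{2^{\kappa n}}$.
\end{enumerate}
In (2), the face $T$ can be taken to be an edge if the model is graphical.
\end{theorem}

\begin{theorem}\label{thm:dec}
There is an absolute constant $\kappa>0$ such that every chordal graph with an induced path on four vertices has an edge $\{a,c\}$ with the following property. If $n$ is large and $d_a,d_c\ge n$, then for arbitrary other levels $d_v\ge2$, every bihomogeneous generating set of the likelihood ideal contains a form of bidegree $(\delta,1)$ with $\delta\ge2^{2^{\kappa n}}$. For the Markov chain on four variables, $\{a,c\}$ is the middle edge.
\end{theorem}

\subsection{An Incidence Theorem}
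We call vectors $z_i\in\C[\xi]^3$ \emph{points} and vectors $w_k\in\C[\xi]^3$ \emph{lines}. Their values at $\xi=0$ are $z_i^*$ and $w_k^*$, and their coordinates are $z_i[\tau]$ and $w_k[\tau]$. Put $f_{(i,k)}=z_i\cdot w_k$.

\begin{lemma}\label{lem:config}
For every $r$ there are points $z_i$ $(i\in\II)$, lines $w_k$ $(k\in\KK)$, a set $E\subseteq\II\times\KK$ and an element $e_0=(i_0,k_0)\in E$ with the following properties. The sets $\II,\KK,E$ have size $O(r)$. All entries have degree at most $5$, the vectors $z_i^*,w_k^*$ are nonzero, and $f_e(0)=0$ for $e\in E$. Moreover:
\begin{enumerate}
\item[(a)] Let $\OO$ be a local ring, let $Z_i,W_k\in\OO^3$ have residues $z_i^*,w_k^*$, and let $\Phi$ be a bilinear map from $\OO^3\times\OO^3$ to an $\OO$-module. If $\Phi(Z_i,W_k)=0$ for all $(i,k)\in E\setminus\{e_0\}$, then $\Phi(Z_{i_0},W_{k_0})=0$.
\item[(b)] If $\sum_{e\in E}h_ef_e=0$ in $\C[\xi]$ and $h_{e_0}(0)\ne0$, then some $h_e$ has degree greater than $2^{2^r}-5$.
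\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set of nonconstant monomials that divide $\sigma$, $\xi_2$, or a monomial occurring in $\mathcal P$. To \emph{join} a point and a line means to put the pair in $E$.
\begin{enumerate}
\item[(i)] Take the coordinate vectors $\ee_1,\ee_2,\ee_3$ both as points and as lines. Take also the point $(1,1,1)$, and join it to two further lines $(1,-1,0)$ and $(0,1,-1)$.
\item[(ii)] For $\mu\in\mathcal N$, take the following seven vectors, alternately as points and lines, beginning with a point. Join consecutive ones.
\[
(\mu,1,0),\ (1,-\mu,1),\ (0,1,\mu),\ (0,-\mu,1),\ (-1,1,\mu),\ (\mu,0,1),\ (1,0,-\mu).
\]
\item[(iii)] Whenever $\mu,\nu,\mu\nu\in\mathcal N$, take the line $(\nu,-\mu\nu,1)$ and join it to the points $(\mu,1,0)$, $(1,0,-\nu)$ and $(0,1,\mu\nu)$.
\item[(iv)] Join each point whose $\tau$th entry is $0$ to the line $\ee_\tau$, and each line whose $\tau$th entry is $0$ to the point $\ee_\tau$.
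\item[(v)] For each $\{\mu,\nu\}\in\mathcal P$, join the point $(\mu,1,0)$ to the line $(1,-\nu,1)$. Join the points $(\xi_2,1,0)$ and $(\sigma,1,0)$ to the line $\ee_1$, and let $e_0$ be the last of these pairs.
\end{enumerate}
We have $f_e=0$ for the pairs in (i)--(iv). The pairs in (v) give the binomials $\mu-\nu$, the variable $\xi_2$, and $f_{e_0}=\sigma$.

For (a), change bases in both copies of $\OO^3$ by matrices with identity residue, so that the lifts of the $\ee_\tau$ are the $\ee_\tau$ themselves. By (iv), $\Phi(Z,W)=\sum_\tau Z[\tau]W[\tau]m_\tau$ for some module elements $m_\tau$. By (i) and (iv), each $m_\tau$ is a unit multiple $\epsilon_\tau m_1$ of $m_1$. If $m_1=0$ we are done. Otherwise replace $\OO$ by $\OO/\operatorname{Ann}(m_1)$. The hypotheses now read $\sum_\tau\epsilon_\tau Z_i[\tau]W_k[\tau]=0$.

Entries $\pm1$ lift to units, and by (iv) entries $0$ lift to $0$. Each equation from (ii) therefore has two terms, and shows that two lifts of $\pm\mu$ differ by a unit. So the seven lifts generate the same ideal $\fa_\mu$. The equations from (iii) give $\fa_\mu\fa_\nu=\fa_{\mu\nu}$, and we extend $\mu\mapsto\fa_\mu$ multiplicatively to all monomials. By (v), congruent monomials have the same ideal and $\fa_{\xi_2}=0$. Since $\sigma$ is congruent to a multiple of $\xi_2$, we get $\fa_\sigma=0$. This proves (a).

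For (b), suppose that every $h_e$ has degree at most $2^{2^r}-5$. Let $\mathcal C$ be the set of monomials that can be reached from $\sigma$ by moves through monomials of degree at most $2^{2^r}$. By Theorem \ref{thm:MM}, the only element of $\mathcal C$ divisible by $\xi_1$ or $\xi_2$ is $\sigma$. Consider the linear functional that adds the coefficients of the monomials in $\mathcal C$. It kills $h_ef_e$ for every $e\ne e_0$, and it sends $h_{e_0}\sigma$ to $h_{e_0}(0)\neq0$. This is a contradiction.
\end{proof}

The next definition isolates what we need from a model.

\begin{defn}\label{def:encode}
A toric model \emph{encodes} the $r$th configuration if there are tables $u^e$ $(e\in E)$ and a polynomial map $\xi\mapsto p(\xi)\in\widehat\M$ of degree at most $15$, with $p(0)\ne0$ and $Ap(0)=0$, such that:
\begin{enumerate}
\item[(E1)] $\sum_{e\in E} f_e(\xi)\,g(p(\xi),u^e)=0$ for every $g\in I$ that is linear in $u$;
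\item[(E2)] $g(p(0),u^{e_0})\ne0$ for some $g\in I$ that is linear in $u$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:degree}
Suppose that $\M$ encodes the $r$th configuration, where $r\ge3$. Then every $g\in I$ of bidegree $(\delta,1)$ with $\delta\le2^{2^{r-1}}$ vanishes at $(p(0),u^{e_0})$. Every bihomogeneous generating set of $I$ contains a form of bidegree $(\delta,1)$ with $\delta>2^{2^{r-1}}$.
\end{lemma}

\begin{proof}
The polynomials $h_e=g(p(\xi),u^e)$ have degree at most $15\delta\le2^{2^r}-5$. So the first claim follows from (E1) and Lemma \ref{lem:config}(b). Generators of degree $0$ in $u$ vanish at $p(0)$, and generators of degree at least $2$ in $u$ do not contribute to forms linear in $u$. The second claim now follows from (E2).
\end{proof}

To prove the lower bounds, it therefore suffices to encode the $r$th configuration with $O(r)$ levels.

\subsection{The Markov Chain on Four Variables}\label{sec:chain}

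\begin{lemma}\label{lem:chain}
The chain $X_1-X_2-X_3-X_4$ encodes the $r$th configuration whenever $d_1,d_4\ge2$ and $d_2,d_3\ge2|\II|+2|\KK|$.
\end{lemma}

\begin{proof}
Let $\II^\pm$ contain each $i\in\II$ together with a twin $\bar i$, and define $\KK^\pm$ in the same way. Label the levels of $X_2$ by $\II^\pm\sqcup\II'$ and those of $X_3$ by $\KK^\pm\sqcup\KK'$, so that $|\KK'|\ge|\II^\pm|$ and $|\II'|\ge|\KK^\pm|$. Put $z_{\bar i}=z_i$ and $w_{\bar k}=w_k$. Put $z_j=0$ for $j\in\II'$ and $w_l=0$ for $l\in\KK'$.

We define a $d_2\times d_3$ matrix $b=b(\xi)$ block by block.
\begin{itemize}
\item On $\II^\pm\times\KK^\pm$, put $b_{ik}=b_{\bar i\bar k}=1$ and $b_{i\bar k}=b_{\bar ik}=-1$ for $(i,k)\in E$. All other entries are $0$.
\item On $\II^\pm\times\KK'$, each column is a linear relation among the vectors $z_j$, $j\in\II^\pm$. At $\xi=0$, all entries are nonzero and the columns span the relations among the $z_j^*$.
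\item On $\II'\times\KK^\pm$, the rows satisfy the same conditions for the vectors $w_l$.
\item On $\II'\times\KK'$, all entries are $0$.
\end{itemize}
The second block exists for the following reason. Thanks to the twins, some relation among the $z_j^*$ has no zero entry, so relations of this kind span all of them. Each extends to a relation among the $z_j$, with entries of degree at most $5$, by adjusting its coefficients at the points $\ee_1,\ee_2,\ee_3$. The third block is obtained in the same way. No row or column of $b(0)$ is zero, and
\begin{equation}\label{eq:stress}
\sum_jb_{jl}z_j=0\quad\text{for all }l,\qquad\sum_lb_{jl}w_l=0\quad\text{for all }j.
\end{equation}

For vectors $s$ and $t$, let $p(b,s,t)\in\widehat\M$ be the table with entries $\phi_j(\alpha)\,b_{jl}\,\psi_l(\gamma)$, where $\phi_j=(1,s_j-1,0,\dots,0)$ and $\psi_l=(1,t_l-1,0,\dots,0)$. Put $p(\xi)=p(b(\xi),0,0)$; all its marginals vanish. For $e=(i,k)\in E$, let $u^e$ have the entry $b_{jl}=\pm1$ in the four cells $(1,j,l,1)$ with $j\in\{i,\bar i\}$ and $l\in\{k,\bar k\}$, and zeros elsewhere. Its marginals on $\{X_1,X_2\}$ and $\{X_3,X_4\}$ vanish.

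To prove (E1), fix $\tau\in\{1,2,3\}$ and $\lambda\ne0$, and take $s_j=\lambda z_j[\tau]$ and $t_l=\lambda w_l[\tau]$. By \eqref{eq:stress}, the marginals of $p(b,s,t)$ on $\{X_1,X_2\}$ and $\{X_3,X_4\}$ vanish. Its marginal on $\{X_2,X_3\}$ is $(b_{jl}s_jt_l)$. So it has the same marginals as $\lambda^2\sum_{(i,k)\in E}z_i[\tau]w_k[\tau]u^{(i,k)}$. For $g\in I$ linear in $u$, this gives
\[
\sum_{(i,k)\in E}z_i[\tau]\,w_k[\tau]\;g\bigl(p(b,s,t),u^{(i,k)}\bigr)=0.
\]
Let $\lambda\to0$ and sum over $\tau$ to obtain (E1).

To prove (E2), let $\OO$ be the local ring of $\widehat\M$ at $p(0)$. On $\widehat\M$, the function $\hat s_j=p_{+jl1}/p_{1jl1}$ does not depend on $l$, and $\hat t_l=p_{1jl+}/p_{1jl1}$ does not depend on $j$. Both lie in $\OO$ because $b(0)$ has no zero row or column. With $\hat b_{jl}=p_{1jl1}$, whose residue is $b_{jl}(0)$, we have
\[
p_{+jl+}=\hat b_{jl}\hat s_j\hat t_l,\qquad p_{1j++}=\sum_l\hat b_{jl}\hat t_l,\qquad p_{++l1}=\sum_j\hat b_{jl}\hat s_j.
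\]
Let $\fc\subset\OO$ be generated by all these marginals except the four $p_{+jl+}$ with $j\in\{i_0,\bar i_0\}$ and $l\in\{k_0,\bar k_0\}$. Each generator of $\fc$, viewed as a linear form, vanishes on $u^{e_0}$. By \eqref{eq:syz}, after clearing denominators, (E2) will follow once we show that $p_{+i_0k_0+}\in\fc$.

Consider the bilinear map $\OO^{\II^\pm}\times\OO^{\KK^\pm}\to\OO/\fc$ with matrix $(\hat s_j\hat t_l)$. For $j\in\II'$ and $l\in\KK^\pm$, the element $\hat b_{jl}$ is a unit, so $\hat s_j\hat t_l\in\fc$. Multiplying $p_{++l'1}$ by $\hat t_l$ therefore gives
\[
\sum_{j\in\II^\pm}\hat b_{jl'}\hat s_j\hat t_l\in\fc\qquad(l'\in\KK',\ l\in\KK^\pm).
\]
So the bilinear map kills the columns of the $\II^\pm\times\KK'$ block of $\hat b$. Choose $|\II^\pm|-3$ of these columns with independent residues. The quotient of $\OO^{\II^\pm}$ by their span is free, with a basis given by the points $\ee_1,\ee_2,\ee_3$. The image $Z_i$ of the $i$th basis vector has residue $z_i^*$. Treating the second factor in the same way, we obtain a bilinear map $\Phi$ on $\OO^3\times\OO^3$ and vectors $W_k$ with residues $w_k^*$, such that $\Phi(Z_i,W_k)=\hat s_i\hat t_k$ in $\OO/\fc$. This value is zero for $(i,k)\in E\setminus\{e_0\}$, since $\hat b_{ik}$ is a unit. Lemma \ref{lem:config}(a) gives $\hat s_{i_0}\hat t_{k_0}\in\fc$, as required.
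\end{proof}

\subsection{Decomposable Models}
Two kinds of vertices can be removed without loss.

\begin{lemma}\label{lem:delete}
Suppose that $v$ lies in exactly one facet of $\Delta$, or in every facet. If the model of the induced subcomplex on $V\setminus\{v\}$ encodes the $r$th configuration, then so does the model of $\Delta$, for any $d_v$.
\end{lemma}

\begin{proof}
Let $\iota$ place a table on the slice $x_v=1$ and extend it by zero. Let $\pi$ sum over $x_v$ in the first case and restrict to $x_v=1$ in the second. Then $\pi\iota$ is the identity. Each of the two maps sends the one cone $\widehat\M$ into the other, and the one space $\ker A$ into the other. By \eqref{eq:L}, composition with $\iota\times\iota$ or $\pi\times\pi$ sends the one likelihood ideal into the other. Hence $\iota p(\xi)$ and the tables $\iota u^e$ satisfy Definition \ref{def:encode}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
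Call a vertex \emph{simplicial} if it lies in exactly one maximal clique, and \emph{universal} if it lies in all of them. Delete such vertices one at a time, for as long as an induced path on four vertices remains. The resulting chordal graph has no universal vertex, and each of its simplicial vertices is an end of every induced path on four vertices. In particular it has at most two simplicial vertices. It is connected, because every component contains one.

Each leaf of a clique tree contains a simplicial vertex. So a clique tree of our graph is a path $C_1,\dots,C_h$, and the simplicial vertices are some $y\in C_1$ and $y'\in C_h$. The three edges of an induced path lie in different maximal cliques, so $h\ge3$. Put $S_1=C_1\cap C_2$ and $S_2=C_2\cap C_3$. Since $C_2$ has no simplicial vertex, $C_2=S_1\cup S_2$. By maximality of $C_2$ there are vertices $a\in S_1\setminus S_2$ and $c\in S_2\setminus S_1$.

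For any $v\in C_3\setminus C_2$, the path $y,a,c,v$ is induced. Hence $v=y'$ and $h=3$. The vertices of $S_1\cap S_2$ would be universal, so there are none. The maximal cliques are thus $\{y\}\cup S_1$, $S_1\cup S_2$ and $S_2\cup\{y'\}$. Regarding each of $S_1$ and $S_2$ as one variable, we obtain the chain on four variables, with at least $n$ levels at both middle vertices. Now apply Lemmas \ref{lem:chain}, \ref{lem:delete} and \ref{lem:degree}, with $r$ proportional to $n$.
\end{proof}

\subsection{Nondecomposable Models}
A nondecomposable model need not reduce to a small one by deleting vertices. Instead, we use additional levels to neutralize the unwanted variables. An \emph{induced cycle} in a complex is an induced subcomplex that is a cycle graph; this includes the boundary of a triangle.

\begin{lemma}\label{lem:cycle}
Let $\Delta$ be nondecomposable, with every vertex in at least two facets. There are a face $Y$, an induced cycle $a,v_1,\dots,v_\rho,c$ in the link of $Y$, and a vertex $s$, such that one of the following holds:
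\begin{enumerate}
\item $Y=\emptyset$ and $s=a$;
\item $s\in Y$, $\rho=1$, and $Y\cup\{a,v\}\in\Delta$ for every neighbor $v$ of $s$.
\end{enumerate}
If $\Delta$ is a clique complex, we can arrange (1).
\end{lemma}

\begin{proof}
If $\Delta$ has an induced cycle, take (1). This covers clique complexes. Otherwise the graph of $\Delta$ is chordal and all its triangles are faces. Choose a vertex $s$ whose set of neighbors $K$ is a clique. Since $s$ lies in two facets, $K\cup\{s\}\notin\Delta$. Let $S\subseteq K$ have the smallest size such that $S\cup\{s\}\notin\Delta$. Then $|S|\ge3$. Pick distinct $a,c,v_1\in S$ and put $Y=(S\cup\{s\})\setminus\{a,c,v_1\}$. The minimality of $|S|$ gives (2).
\end{proof}

The tool for neutralizing variables is a rigidity statement. Let $Q$ and $R\ne\emptyset$ be finite sets, and put $\Omega=(\mathbb Z/3)^Q$ and $\Gamma=(\mathbb Z/3)^R$. A \emph{product function} on either group is a product of functions of single coordinates. Characters are product functions with no zeros. For functions $P,P'\colon\Omega\times\Gamma\to\OO^\times$, write $P\sim P'$ if $P/P'$ depends only on $\omega\in\Omega$.

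A \emph{cube} in $[m]^j$ is a product of $j$ two-element sets. Its corners receive alternating signs. A family of such functions, indexed by a subset of $[m]^j$, satisfies the \emph{cube relations} if its alternating product over every cube in that subset depends only on $\omega$.

\begin{lemma}\label{lem:rigid}
Fix $\Omega$, $\Gamma$ and $j\ge1$. Put $\YY=[m]$ if $j=1$, and $\YY=[m]\times([m]^{j-1}\setminus\{(1,\dots,1)\})$ if $j\ge2$. For all large $m$ there are nontrivial characters $\chi_y$ of $\Gamma$ and nowhere zero product functions $\beta_{yl}$ on $\Omega$, for $y\in\YY$ and $l\in[m]$, with the following property.

Let $\OO$ be a local ring. Suppose that $P_{yl}\colon\Omega\times\Gamma\to\OO^\times$ has residue $\beta_{yl}(\omega)\chi_y(\gamma)$, that the values of each $P_{yl}$ sum to zero, and that the family satisfies the cube relations on $\YY\times[m]$. Then $P_{yl}\sim P_{y1}$ for all $y$ and $l$.
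\end{lemma}

\begin{proof}
Put $\widetilde P_{yl}(\omega,\gamma)=P_{yl}(\omega,\gamma)/P_{yl}(\omega,0)$, which has residue $\chi_y(\gamma)$. Define
\[
G_y(\omega)=\sum_\gamma\widetilde P_{y1}(\omega,\gamma),\qquad\varepsilon_{yl}=\widetilde P_{yl}/\widetilde P_{y1}-1.
\]
The values of these functions generate an ideal $\fb\subseteq\fm$. We want $\fb=0$. Write $\hat\varepsilon_{yl}(\omega,\chi)=\sum_\gamma\chi(\gamma)\varepsilon_{yl}(\omega,\gamma)$. In the vector space $\fb/\fm\fb$, the hypotheses give the linear system
\begin{gather}
\sum_\omega\beta_{yl}(\omega)\bigl(G_y(\omega)+\hat\varepsilon_{yl}(\omega,\chi_y)\bigr)=0,\label{eq:r1}\\
\sum_{y\in\text{cube}}\pm\,\varepsilon_{yl}=0\quad\text{for every cube in }\YY,\label{eq:r2}\\
\varepsilon_{y1}=0,\qquad\varepsilon_{yl}(\omega,0)=0.\label{eq:r3}
\end{gather}
By Nakayama's lemma, it suffices to choose $\chi_y$ and $\beta_{yl}$ so that this system has only the zero solution over $\C$. That is an open condition on the $\beta_{yl}$, and the nowhere zero product functions are dense among all product functions. So we may take $\beta_{yl}$ to be the indicator function of a point $\omega_{yl}\in\Omega$.

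Choose all points $\omega_{yl}$ and nontrivial characters $\chi_y$ uniformly and independently. We claim that the following hold with probability tending to $1$ as $m\to\infty$.
\begin{enumerate}
\item[(i)] For all $y,l,\omega$ and nontrivial $\chi$, some cube in $\YY$ has the corner $y$, and all its other corners $y'$ satisfy $\chi_{y'}=\chi$ and $\omega_{y'1}=\omega_{y'l}=\omega$.
\item[(ii)] For all $y$ and $\omega$, there is an $l$ with $\omega_{yl}=\omega$.
\end{enumerate}
Indeed, there are $m-2$ cubes in $\YY$ that pairwise share only the corner $y$: in each coordinate, use distinct second values that differ from $1$ and from the coordinate of $y$. Each cube satisfies (i) with probability bounded below by a positive constant, independently of the others. So each of the polynomially many conditions in (i) fails with exponentially small probability. The same is true of (ii).

Assume (i) and (ii), and consider a solution. At the corners $y'$ in (i), equation \eqref{eq:r1} for column $1$ gives $G_{y'}(\omega)=0$. Then \eqref{eq:r1} for column $l$ gives $\hat\varepsilon_{y'l}(\omega,\chi)=0$. By \eqref{eq:r2}, $\hat\varepsilon_{yl}(\omega,\chi)=0$ as well. This holds for every nontrivial $\chi$, so $\varepsilon_{yl}(\omega,\cdot)$ is constant, and it is zero by \eqref{eq:r3}. Finally, (ii) and \eqref{eq:r1} give $G_y=0$.
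\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Theorem \ref{thm:dec} handles decomposable $\Delta$. Otherwise, deleting a vertex that lies in only one facet leaves a nondecomposable complex. By Lemma \ref{lem:delete} we may therefore assume the hypotheses of Lemma \ref{lem:cycle}, and we use its notation. Put $T=Y\cup\{a,c\}$, choose a facet $C_0\supseteq T$, and put $V'=V\setminus C_0$. Split the neighbors of $s$ in $V'$ into the set $Q$ of those $v$ with $T\cup\{v\}\in\Delta$, and the set $R$ of the others. Then $v_1\in R$, while $v_2,\dots,v_\rho$ lie in $V'\setminus(Q\cup R)$.

Identify the three levels of each vertex in $V'$ with $\mathbb Z/3$, so that $\X_Q=\Omega$ and $\X_R=\Gamma$. Index the coordinates of $\C^3$ by $\mathbb Z/3$ too. Put $m=\lfloor n/2\rfloor$. Label $2m$ levels of each vertex in $T$ by $1,\dots,m,\bar1,\dots,\bar m$, and two levels of each vertex in $C_0\setminus T$ by $1,\bar1$. We will encode the $r$th configuration, with $r$ proportional to $n$.

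\smallskip\noindent\emph{Step 1: the cube relations.}
For $y\in[m]^T$, the cells \emph{over} $y$ are those with $x_T=y$ and $x_v=1$ for $v\in C_0\setminus T$. Given a table, restrict it to these cells and sum over the variables in $V'\setminus(Q\cup R)$. Call the resulting function on $\Omega\times\Gamma$ by the name $P_y$. The sum $F_y$ of its values is a marginal on $C_0$.

On the model, $P_y$ factors as follows. The facets containing $T$ contribute a function of $\omega$ alone. Each other facet containing $s$ contributes a function of $(\omega,\gamma)$ that is independent of $y_v$ for some $v\in T$. The facets not containing $s$ contribute, after the summation, one function that is independent of $y_s$. Consequently the $P_y$ satisfy the cube relations wherever their values are units.

\smallskip\noindent\emph{Step 2: a family of tables.}
Fix an invertible $3\times3$ matrix $H$ with no zero entry. Lemma \ref{lem:config} remains true if we apply an element of $GL_3(\C)$ to the points and its inverse transpose to the lines. So we may assume that the vectors $z_i^*$, $w_k^*$ and $H^{1-\rho}w_k^*$ have no zero entry. Fix $m_0\ge|\Omega|$ large enough for Lemma \ref{lem:rigid} with $j=1$, and write $\chi^0_h$ and $\beta^0_{ht}$ for the functions it provides, where $h,t\in[m_0]$. Let $\psi_1=1,\psi_2,\dots,\psi_{m_0}$ be a list of characters of $\Omega$ in which every character occurs.

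The \emph{main slice} consists of those $y\in[m]^T$ with $y_v=1$ for all $v\in Y$. We write its elements as pairs $(i,l)$ of a \emph{row} $i=y_a$ and a \emph{column} $l=y_c$. We use columns labeled $(k,t)\in\KK\times[m_0]$. We use three kinds of rows, each carrying a product function $\zeta$ on $\Gamma$:
\begin{itemize}
\item a row for each $i\in\II$, with $\zeta_i(\gamma)=z_i[\gamma_{v_1}]$;
\item a row for each character $\chi$ of $\Gamma$ that is not a function of $\gamma_{v_1}$ alone, with $\zeta_\chi=\chi$;
\item a row for each $(k,h)\in\KK\times[m_0]$, with $\zeta_{(k,h)}(\gamma)=\chi^0_h(\gamma)\prod_{\tau\ne\gamma_{v_1}}w_k[\tau]$.
\end{itemize}
There are $O(r)$ rows and columns, so they fit into $[m]$ for some $r$ proportional to $n$. The following pairs are called \emph{active}, and each receives a product function $\beta$ on $\Omega$:
\begin{itemize}
\item row $(k,h)$ with column $(k,t)$, and $\beta=\beta^0_{ht}$;
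\item any row $\chi$ with any column $(k,t)$, and $\beta=\psi_t$;
\item row $i$ with column $(k,t)$ for $(i,k)\in E\setminus\{e_0\}$, and $\beta=\psi_t$;
\item the pair $y_0$ of row $i_0$ and column $(k_0,1)$, and $\beta=1$.
\end{itemize}
Put $\beta=1$ for all other pairs. For any row $i$ and column $l=(k,t)$, define a function on $\X_{V'}$ by
\[
q_{il}(x)=\beta_{il}(x_Q)\,\zeta_i(x_R)\,H(x_{v_1},x_{v_2})\cdots H(x_{v_{\rho-1}},x_{v_\rho})\,(H^{1-\rho}w_k)[x_{v_\rho}].
\]
For an unused row, replace $\zeta_i$ by $1$; for an unused column, replace the last factor by $1$.

If $Y\ne\emptyset$, the complement of the main slice is the set $\YY\times[m]$ of Lemma \ref{lem:rigid} with $j=|T|-1$, where $a$ is the first coordinate and $c$ the last. Declare all its elements active, and put $q_{yl}(x)=\beta_{yl}(x_Q)\chi_y(x_R)$ there, using the functions from that lemma.

As a function on $[m]^T\times\X_{V'}$, the family $q$ is a product of functions on faces of $\Delta$. The faces are $T\cup\{v\}$ for $v\in Q$, the sets $Y\cup\{a,v\}$ for $v\in R$, the edges $\{v_h,v_{h+1}\}$, and $Y\cup\{c,v_\rho\}$. It has degree at most $15$ in $\xi$, and no factor has a zero at $\xi=0$. After dividing $q$ by a power of $3$, summation over $V'\setminus(Q\cup R)$ gives
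\begin{equation}\label{eq:Pq}
P_{il}(q)=\beta_{il}(\omega)\,\zeta_i(\gamma)\,w_k[\gamma_{v_1}]
\end{equation}
for the used rows and columns, and $P_{yl}(q)=\beta_{yl}(\omega)\chi_y(\gamma)$ off the main slice. Nontrivial characters sum to zero. So $F_y(q)=0$ for active $y$, except when $y$ pairs a row $i\in\II$ with a column $(k,t)$. In that case $F_y(q)=\lambda_yf_{(i,k)}$ for a constant $\lambda_y$, and $\lambda_{y_0}\ne0$.

\smallskip\noindent\emph{Step 3: proof of (E1).}
For each active $y$, put the values $q_y$ in the cells over $y$. Extend to the barred levels by the rule that barring one coordinate in $C_0$ changes the sign, and fill all remaining cells with zero. The resulting table $p(\xi)$ lies in $\widehat\M$, because the signs and zeros form a function on $\X_{C_0}$. Every other facet omits a vertex of $C_0$, so the marginals of $p(\xi)$ on all other facets vanish.

Let $u_y$ be obtained by the same sign rule from the indicator function of one cell over $y$. Then $p(\xi)$ has the same marginals as $\sum_{y\text{ active}}F_y(q)u_y$. This sum equals $\sum_{e\in E}f_eu^e$, where $u^{(i,k)}$ is the sum of $\lambda_yu_y$ over the active pairs $y=(i,(k,t))$. Hence $Ap(0)=0$, and (E1) follows from \eqref{eq:L}. Note that $u^{e_0}=\lambda_{y_0}u_{y_0}$.

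\smallskip\noindent\emph{Step 4: a relation among marginals.}
Choose a point $\theta^*$ of the parameter torus whose table agrees with $q|_{\xi=0}$ on the cells over all $y\in[m]^T$. Let $\OO_0$ be the local ring of the torus at $\theta^*$. Let $\OO$ be its quotient by the $F_y$ for active $y\ne y_0$; these all vanish at $\theta^*$. We claim that $F_{y_0}=0$ in $\OO$. From now on the functions $P_y$ take values in $\OO$, and only used rows and columns of the main slice are considered.

First we show that
\begin{equation}\label{eq:twoway}
P_{il}P_{i'l'}\sim P_{il'}P_{i'l}
\end{equation}
in the main slice. If $Y=\emptyset$, this is a cube relation. Otherwise Lemma \ref{lem:rigid} gives $P_{yl}\sim P_{yl'}$ off the main slice. In the relation for the cube $\{i,i'\}\times\{l,l'\}\times\{1,2\}^Y$, all corners off the main slice then cancel in pairs, leaving \eqref{eq:twoway}. By \eqref{eq:Pq} and \eqref{eq:twoway} we can write
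\[
P_{il}(\omega,\gamma)=B_{il}(\omega)\,Z_i(\omega,\gamma)\,W_l(\omega,\gamma),
\]
where the three factors have residues $\beta_{il}$, $\zeta_i|_{\xi=0}$ and $w_k^*[\gamma_{v_1}]$, for $l=(k,t)$.

Next fix $k$, and consider the rows $(k,h)$ and columns $(k,t)$. There the residue of $P$ is $\beta^0_{ht}\chi^0_h$ times a nonzero constant independent of $h$ and $t$. Lemma \ref{lem:rigid} with $j=1$ gives $W_{(k,t)}\sim W_{(k,1)}$. Absorbing the ratio into $B$, we may assume that $W_{(k,t)}=W_k$ does not depend on $t$. Write $\langle\ ,\ \rangle$ for the standard pairing on $\OO^\Gamma$, so that
\[
F_{i,(k,t)}=\sum_\omega B_{i,(k,t)}(\omega)\,\langle Z_i(\omega,\cdot),W_k(\omega,\cdot)\rangle.
\]
The residues $\psi_t$ span all functions on $\Omega$. Therefore $\langle Z_i(\omega,\cdot),W_k(\omega,\cdot)\rangle=0$ for every $\omega$, both when $i$ is a row $\chi$ and when $(i,k)\in E\setminus\{e_0\}$.

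Finally fix $\omega$. The quotient of $\OO^\Gamma$ by the vectors $Z_\chi(\omega,\cdot)$ is free of rank three, and we identify it with the functions of $\gamma_{v_1}$. For $i\in\II$, the image of $Z_i(\omega,\cdot)$ has residue $z_i^*$. Each $W_k(\omega,\cdot)$ descends to a functional on this quotient, with residue $\frac13|\Gamma|\,w_k^*$. Lemma \ref{lem:config}(a) gives $\langle Z_{i_0}(\omega,\cdot),W_{k_0}(\omega,\cdot)\rangle=0$. This holds for every $\omega$, which proves the claim.

\smallskip\noindent\emph{Step 5: proof of (E2).}
Let $\Lambda$ be the group of Laurent monomials in $\theta$ generated by the $p_x$, where $x$ runs through the cells over active elements. The ring $\C[\theta^{\pm1}]$ is free over its subring $\C[\Lambda]$, and this subring contains $F_y$ for all active $y$. So $\OO_0$ is faithfully flat over the corresponding local ring of $\C[\Lambda]$, and the ideal membership of Step 4 already holds in that smaller ring. Clearing denominators gives an identity
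\[
\sum_{y\text{ active}}h_y(p)F_y(p)=0\quad\text{on }\widehat\M,
\]
in which the $h_y$ are polynomials in the coordinates $p_x$ just named and $h_{y_0}$ is nonzero at $\theta^*$. These coordinates have the same values at $\theta^*$ and at $p(0)$. By \eqref{eq:syz}, the polynomial $\sum_y h_y(p)F_y(u)$ lies in $I$. Its value at $(p(0),u^{e_0})$ is $\lambda_{y_0}h_{y_0}(p(0))\ne0$. This proves (E2), and Lemma \ref{lem:degree} finishes the proof.
\end{proof}

\subsection{Trivially Perfect Models}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
For a toric model with coordinate ring $S$, let $J\subset S$ be the ideal generated by the marginals, and let $\RR=S[Jt]$ be its Rees algebra. By \eqref{eq:L}, $\C[p,u]/I$ is a polynomial ring over $\RR$, where a marginal $\ell(u)$ corresponds to $\ell(p)t$. Give $p_x$ and $\ell(p)t$ degree one. We must show that $\RR$ has quadratic relations. This is clear for a model with one cell. Trivially perfect graphs are built by adding universal vertices and taking disjoint unions. On models these operations give iterated joins and Segre products, so it suffices to treat those two constructions.

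We use one fact from linear algebra. Let $(U_i)$ and $(U'_j)$ be chains of subspaces of finite-dimensional spaces $U$ and $U'$, both increasing or both decreasing. Then the kernel of $\bigoplus_{i+j=l}U_i\otimes U'_j\to U\otimes U'$ is spanned by elements that place one tensor $x\otimes y$ in two adjacent summands with opposite signs. This is immediate in bases adapted to the chains.

For a join, $S=S_1\otimes S_2$ and $J=J_1+J_2$. Apply the fact, degree by degree, to the powers of $J_1$ and $J_2$. The kernel of $\RR_1\otimes\RR_2\to\RR$ is spanned by the elements
\[
xt^{i+1}\otimes yt^j-xt^i\otimes yt^{j+1},\qquad x\in J_1^{i+1},\ y\in J_2^{j+1}.
\]
These lie in the ideal generated by the quadrics $\ell_1t\otimes\ell_2-\ell_1\otimes\ell_2t$, where $\ell_1$ and $\ell_2$ are marginals.

For a Segre product, let $\RR'\subset\RR_1\otimes\RR_2$ be the subalgebra in which the two degrees in $p$ agree. It has quadratic relations. They are the Segre relations, together with each quadric of either factor multiplied by the monomials of matching degree in the $p$-variables of the other factor. Let $U_h$ be the span of the functions $p_x/p_+$ on the $h$th model, and let $W_h\ni1$ be the span of its marginals divided by $p_+$. The part of $\RR_h$ of bidegree $(\delta,l)$ is identified with $U_h^\delta W_h^l$. The corresponding part of $\RR$ is $\sum_{i+j=l}U_1^\delta W_1^i\otimes U_2^\delta W_2^j$. These chains are increasing, and the inclusions are given by multiplication by $u_+$. By the fact above, $\RR$ is the quotient of $\RR'$ by the single linear form $u_+\otimes1-1\otimes u_+$.
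\end{proof}

\section{Applications and Examples}\label{sec:applications}

We first compare the lower bounds with what is true for all toric models.

\begin{lemma}\label{lem:upper}
Fix $\varphi\ge1$. Let $\M\subseteq\PP^{D-1}$ be parametrized by monomials of degree $\varphi$, for instance a hierarchical model with $\varphi$ facets. Then $I$ is generated in degree at most $2^{2^{O(D)}}$, and $\C[p,u]/I$ has multiplicity at most $(\varphi+1)^{D+1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:L}, we obtain $I$ by eliminating $\theta$ and $\lambda$ from the prime ideal generated by the entries of $p-p(\theta)$ and $Au-\lambda Ap$. This ideal lives in $O(D)$ variables. An ideal generated in degree $d$ in $N$ variables has a Gr\"obner basis of degree at most $2(d^2/2+d)^{2^{N-1}}$ for any term order \cite{Dube}, which gives the first bound. The variety $\widehat\LL$ has dimension $D+1$ and is parametrized by polynomials of degree at most $\varphi+1$. B\'ezout's theorem gives the second bound.
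\end{proof}

Huh and Sturmfels asked which likelihood correspondences are complete intersections \cite{HS}. For the models above, even much weaker properties fail.

\begin{corollary}\label{cor:EG}
For the families in Theorem \ref{thm:main}(2), and for the chain on $2\times n\times n\times2$ tables, the largest degree of a minimal generator of $I$ is not bounded by any polynomial in the multiplicity of $\C[p,u]/I$. For large $n$, the prime ideal $I$ violates the Eisenbud--Goto inequality $\operatorname{reg}I\le\deg I-\operatorname{codim}I+1$ of \cite{EG}, and $\C[p,u]/I$ is not Cohen--Macaulay.
\end{corollary}

\begin{proof}
Here $D$ is polynomial in $n$, so the multiplicity is at most $2^{n^{O(1)}}$ by Lemma \ref{lem:upper}. The regularity is at least the degree of any minimal generator. If the quotient were Cohen--Macaulay, an Artinian reduction would show that $\operatorname{reg}I$ is at most the multiplicity.
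\end{proof}

The large generators cannot be avoided by ignoring components supported on the irrelevant ideal.

\begin{corollary}
For the same families, with $\kappa$ small enough and $n$ large, the forms in $I$ of degree less than $2^{2^{\kappa n}}$ do not define $\LL_\M$ as a subscheme of $\PP^{D-1}\times\PP^{D-1}$. At some point of $\LL_\M$ they define a strictly larger Zariski tangent space.
\end{corollary}

\begin{proof}
Let $p^*=p(0)$ be as in Definition \ref{def:encode}. Since $Ap^*=0$, the variety $\widehat\LL$ is invariant under $u\mapsto u+p^*$. So for $g\in I$, the part $g_1$ of $g(p,u+p^*)$ that is linear in $u$ also lies in $I$. The derivative of $g$ at $(p^*,p^*)\in\widehat\LL$ in the direction $(0,u^{e_0})$ is $g_1(p^*,u^{e_0})$. It vanishes for all $g$ of low degree by Lemma \ref{lem:degree}, but not for the polynomial in (E2).
\end{proof}

\begin{example}
The Markov chain on three variables is trivially perfect. Its likelihood ideal is therefore generated by quadrics for all numbers of levels, extending the binary computation in \cite[\S4]{BCF}. The same holds for all stars and for joint independence models. A connected tree that is not a star contains an induced path on four vertices. So Theorem \ref{thm:dec} applies to all such trees, and in particular to every Markov chain on four or more variables.
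\end{example}

\begin{example}
The model of no three-way interaction is the boundary of a triangle. In the binary case, saturation introduces a single quartic \cite[\S4]{BCF}. On $n\times n\times3$ tables, Theorem \ref{thm:main} gives a minimal generator of degree $2^{2^{\Omega(n)}}$.
\end{example}

\begin{example}
The upper bound in Lemma \ref{lem:upper} is attained, up to the constant in the top exponent, by models with a closed-form estimator. Take the chain with binary end variables and impose structural zeros: keep only the cells $(\alpha,j,l,\gamma)$ with $(j,l)$ in a set $\Sigma$. The estimator is still
\[
\hat p_{\alpha jl\gamma}=\frac{u_{\alpha j++}\,u_{+jl+}\,u_{++l\gamma}}{u_{+j++}\,u_{++l+}\,u_{++++}}.
\]
In the proof of Lemma \ref{lem:chain}, use for the second and third blocks of $b$ the relations that express each remaining point or line in terms of $\ee_1,\ee_2,\ee_3$. Let $\Sigma$ be the support of $b(\xi)$, so that $D=4|\Sigma|=O(r)$. No row or column of $b(0)$ is zero. Apart from this, the nonvanishing of the entries of those blocks was used only to remove terms indexed by $\II'\times\KK'$, and such terms are now absent. So the proof goes through, and the largest degree of a minimal generator is $2^{2^{\Theta(D)}}$.
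\end{example}

Our bounds are asymptotic and say nothing about small tables. For the chain on $2\times n\times n\times2$ tables, the double logarithm of the largest degree lies between constant multiples of $n$ and $n^2$, and we do not know its order. Finally, the point $p(0)$ lies on the hyperplane $p_+=0$, away from the probability simplex. The difficulty we have found thus lies in describing the closure $\LL_\M$, and not in estimating parameters from a given table.

\begin{thebibliography}{KKMSW}

\bibitem[BCF]{BCF} D. Barnhill, J. Cobb and M. Faust, \emph{Likelihood correspondence of toric statistical models}, arXiv:2312.08501.

\bibitem[BS]{BS} D. Bayer and M. Stillman, \emph{On the complexity of computing syzygies}, J. Symbolic Comput. \textbf{6} (1988), 135--147.

\bibitem[DO]{DO} J. A. De Loera and S. Onn, \emph{Markov bases of three-way tables are arbitrarily complicated}, J. Symbolic Comput. \textbf{41} (2006), 173--181.

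\bibitem[Dub]{Dube} T. W. Dub\'e, \emph{The structure of polynomial ideals and Gr\"obner bases}, SIAM J. Comput. \textbf{19} (1990), 750--773.

\bibitem[EG]{EG} D. Eisenbud and S. Goto, \emph{Linear free resolutions and minimal multiplicity}, J. Algebra \textbf{88} (1984), 89--133.

\bibitem[GMS]{GMS} D. Geiger, C. Meek and B. Sturmfels, \emph{On the toric algebra of graphical models}, Ann. Statist. \textbf{34} (2006), 1463--1492.

\bibitem[HKS]{HKS} S. Ho\c sten, A. Khetan and B. Sturmfels, \emph{Solving the likelihood equations}, Found. Comput. Math. \textbf{5} (2005), 389--407.

\bibitem[Huh]{Huh} J. Huh, \emph{The maximum likelihood degree of a very affine variety}, Compos. Math. \textbf{149} (2013), 1245--1266.

\bibitem[HS]{HS} J. Huh and B. Sturmfels, \emph{Likelihood geometry}, Combinatorial Algebraic Geometry, Lecture Notes in Math. 2108, Springer, 2014, 63--117.

\bibitem[KKMSW]{KKMSW} T. Kahle, L. K\"uhne, L. M\"uhlherr, B. Sturmfels and M. Wiesmann, \emph{Arrangements and likelihood}, arXiv:2411.09508.

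\bibitem[KSSW]{KSSW} T. Kahle, H. Schenck, B. Sturmfels and M. Wiesmann, \emph{The likelihood correspondence}, arXiv:2503.02536.

\bibitem[MM]{MM} E. W. Mayr and A. R. Meyer, \emph{The complexity of the word problems for commutative semigroups and polynomial ideals}, Adv. Math. \textbf{46} (1982), 305--329.

\bibitem[McC]{McC} J. McCullough, \emph{Prime ideals and three-generated ideals with large regularity}, arXiv:2305.06532.

\bibitem[MP]{MP} J. McCullough and I. Peeva, \emph{Counterexamples to the Eisenbud--Goto regularity conjecture}, J. Amer. Math. Soc. \textbf{31} (2018), 473--496.

\bibitem[Mn\"e]{Mnev} N. E. Mn\"ev, \emph{The universality theorems on the classification problem of configuration varieties and convex polytopes varieties}, Topology and Geometry: Rohlin Seminar, Lecture Notes in Math. 1346, Springer, 1988, 527--543.

\bibitem[Stu]{Stu} B. Sturmfels, \emph{Gr\"obner Bases and Convex Polytopes}, University Lecture Series 8, Amer. Math. Soc., 1996.

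\bibitem[Wol]{Wolk} E. S. Wolk, \emph{A note on ``The comparability graph of a tree''}, Proc. Amer. Math. Soc. \textbf{16} (1965), 17--20.

\end{thebibliography}

\end{document}
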